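# Derandomizing Pipage Rounding for Sums of M$^\natural$-concave Functions: A Potential Function from the Concave Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a sum of nondecreasing M$^\natural$-concave functions, each given by a value oracle, under a matroid constraint. Shioura (2009) solved a concave relaxation of this problem deterministically, but the subsequent pipage rounding is guided by the multilinear extension, which is estimated by sampling. We show that the concave closures of the summands already provide a suitable potential function. An explicit average of their values along one ray is convex in all pipage directions and loses at most a factor $1-1/e$. This gives a deterministic polynomial-time $(1-1/e)$-approximation algorithm, also over integral polymatroids. Known deterministic algorithms for general submodular functions attain $1-1/e-\varepsilon$ in time exponential in $1/\varepsilon$. The potential also yields deterministic Chernoff-type guarantees for many such objectives at once. Finally, for sums of $\ell$-fold convolutions of nondecreasing M$^\natural$-concave functions under a matroid constraint, a discrete variant of the potential gives the ratio $1-\ell^\ell e^{-\ell}/\ell!-\varepsilon$ deterministically, in time polynomial in $1/\varepsilon$. Up to $\varepsilon$, this ratio is optimal unless P = NP.

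*Keywords:* Submodular function; matroid; discrete convexity; pipage rounding; derandomization.

## 1. Introduction

### 1.1. *Main Results*

Let $\mathcal M=(N,\mathcal F)$ be a matroid with $|N|=n$, and let $f_1,\dots,f_m:2^N\to\mathbb R$ be nondecreasing M$^\natural$-concave functions with $f_k(\emptyset)=0$ (see Section 2.1). We deal with the problem

$$\text{(P)}\qquad \text{Maximize } f(X)=\sum_{k=1}^m f_k(X)\qquad\text{subject to } X\in\mathcal F .$$

Coverage functions and sums of weighted matroid rank functions are objectives of this form. Throughout the paper, $\mathcal M$ is given by a membership oracle and *each summand* $f_k$ by a value oracle. An oracle call or an arithmetic operation counts as one step.

Extending the work of Calinescu et al. [7] on weighted rank functions, Shioura [22] considered the relaxation

$$\text{(RP)}\qquad \text{Maximize } \tilde f(x)=\sum_{k=1}^m \overline f_k(x)\qquad\text{subject to } x\in\overline P(\mathcal M),$$

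where $\overline f_k$ is the concave closure of $f_k$ and $\overline P(\mathcal M)$ is the matroid polytope. He showed that $\tilde f$ can be evaluated, and (RP) solved, to any accuracy by deterministic algorithms.

The fractional solution is then rounded by pipage rounding [1]. This step uses a different function, the multilinear extension

$$\Psi(x)=\sum_{X\subseteq N} f(X)\prod_{j\in X}x(j)\prod_{j\in N\setminus X}(1-x(j)).$$

Both [7] and [22] assume an oracle for $\Psi$, to be simulated by random sampling. Exact evaluation of $\Psi$ is #P-hard already for one matroid rank function [12].

We ask whether the concave closures themselves can guide the rounding. The obstacle is that $\tilde f$ is concave, whereas pipage rounding needs a function that is convex in the directions $\chi_i-\chi_j$. Here $\chi_X$ is the characteristic vector of $X$, and $\chi_i=\chi_{\{i\}}$. Our answer is the function

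$$\Phi(x)=\int_0^\infty t e^{-t}\,\tilde f\Big(\mathbf 1\wedge \frac{\lambda_x}{t}\Big)\,dt,\qquad \lambda_x(j)=-\ln(1-x(j))\in[0,+\infty], \tag{1.1}$$

where $\wedge$ is the componentwise minimum.

**Theorem 1.1.** *The function $\Phi:[0,1]^N\to\mathbb R$ is continuous and nondecreasing, and has the following properties.*

*(i) $\Phi(\chi_X)=f(X)$ for all $X\subseteq N$.*

*(ii) $\Phi$ is convex on every segment parallel to $\chi_i$ or to $\chi_i-\chi_j$ $(i,j\in N)$.*

*(iii) $(1-1/e)\tilde f(x)\le\Phi(x)\le\Psi(x)$ for all $x\in[0,1]^N$.*

*(iv) For any $\delta>0$, the value $\Phi(x)$ can be computed deterministically, with additive error at most $\delta\max_j f(\{j\})$, in time polynomial in $n$, $m$, and $1/\delta$.*

The main point is (ii). Its proof rests on the fact that the concave closure of an M$^\natural$-concave function bends only along hyperplanes on which a sum of coordinates is an integer. The same formula applied to the concave closure of a general submodular function can violate (ii); see Example 3.7.

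**Theorem 1.2.** *There is a deterministic algorithm, running in time polynomial in $n$ and $m$, which finds $X\in\mathcal F$ such that $f(X)$ is at least $1-1/e$ times the optimal value of (RP). In particular, $X$ is a $(1-1/e)$-approximate solution of (P).*

The functions may be real-valued, and the bound on the running time does not depend on their values. No larger constant ratio is possible unless P = NP [13]. To our knowledge, Theorem 1.2 is new even for sums of unweighted matroid rank functions.

The potential can also protect many objectives at the same time.

**Theorem 1.3.** *Let each of $f^1,\dots,f^q$ be a sum of nondecreasing M$^\natural$-concave functions vanishing at $\emptyset$, with $f^a(\{j\})\le1$ for all $a$ and $j$. Let $\Phi^a$ be the potential (1.1) of $f^a$. Given $x\in\overline P(\mathcal M)$ and numbers $0\le\mu_a\le\Phi^a(x)$, we can deterministically find $X\in\mathcal F$ with*

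$$f^a(X)\ge\mu_a-\sqrt{2\mu_a\ln(2q)}\qquad(a=1,\dots,q)$$

*in time polynomial in $n$, $q$, and the total number of summands.*

By Theorem 1.1 (iii), one may take $\mu_a=(1-1/e)\tilde f^a(x)$.

### 1.2. *Extensions*

Let $v\in\mathbb Z_+^N$, and let $[\mathbf 0,v]_{\mathbb Z}$ be the set of integer points of the box $[\mathbf 0,v]$. Let $h_1,\dots,h_m:[\mathbf 0,v]_{\mathbb Z}\to\mathbb R$ be nondecreasing M$^\natural$-concave functions with $h_k(\mathbf 0)=0$, and let $P\subseteq[\mathbf 0,v]_{\mathbb Z}$ be an integral polymatroid, all given by oracles. Following [22], we consider

$$\text{(GP)}\qquad\text{Maximize } h(x)=\sum_{k=1}^m h_k(x)\qquad\text{subject to } x\in P.$$

Its relaxation (RGP) maximizes $\tilde h=\sum_k\overline h_k$ over the convex hull $\overline P$ of $P$.

**Theorem 1.4.** *There is a deterministic algorithm, running in time polynomial in $n$, $m$, and $\log\|v\|_\infty$, which finds $x\in P$ such that $h(x)$ is at least $1-1/e$ times the optimal value of (RGP).*

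By the reduction in [22, Section 1.2], this covers welfare maximization in multi-unit combinatorial auctions whose valuations are given as sums of nondecreasing M$^\natural$-concave functions.

Our second extension gives ratios above $1-1/e$. For a positive integer $\ell$, the *$\ell$-fold convolution* of $f_k$ is

$$f_k^{[\ell]}(X)=\max\{f_k(X_1)+\dots+f_k(X_\ell)\mid (X_1,\dots,X_\ell)\text{ is a partition of }X\},$$

where empty parts are allowed. This is the value of $X$ to a group of $\ell$ agents with the same valuation $f_k$. For a rank function, it is the rank function of the $\ell$-fold matroid union. We put

$$f^{[\ell]}=\sum_{k=1}^m f_k^{[\ell]},\qquad \alpha_\ell=1-\frac{\ell^\ell e^{-\ell}}{\ell!}.$$

**Theorem 1.5.** *Given value oracles for $f_1,\dots,f_m$ and $\varepsilon>0$, an $(\alpha_\ell-\varepsilon)$-approximate solution of $\max\{f^{[\ell]}(X)\mid X\in\mathcal F\}$ can be found deterministically in time polynomial in $n$, $m$, $\ell$, and $1/\varepsilon$.*

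The case $f_k(X)=\min\{1,|X\cap A_k|\}$ is the $\ell$-multi-coverage problem [4]. For every fixed $\ell$, it is NP-hard to approximate within any constant larger than $\alpha_\ell$, even under a cardinality constraint [3].

### 1.3. *Organization of the paper*

Section 2 collects the known results that we use. Theorem 1.1 is proved in Section 3, Theorems 1.2, 1.3, and 1.4 in Section 4, and Theorem 1.5 in Section 5.

**Remark 1.6.** For arbitrary nondecreasing submodular functions, the ratio $1-1/e$ is attained by randomized algorithms [8]. Buchbinder and Feldman [5,6] obtained $1-1/e-\varepsilon$ deterministically for every fixed $\varepsilon>0$, and the recent deterministic algorithm of Terao [23] uses $2^{O(1/\varepsilon)}n\log n$ value queries. These algorithms need only an oracle for $f$. Ours uses the summands, and in return removes both the loss $\varepsilon$ and the exponential factor. This was previously possible when $\Psi$ can be computed, as for explicit coverage functions [1,7].

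Lower tail bounds for submodular functions under randomized swap and pipage rounding are due to Chekuri, Vondrák, and Zenklusen [11] and Harvey and Olver [16]. Their bounds are centered at $\Psi(x)$. We follow the method of concave pessimistic estimators of [16]. The estimator used there for submodular functions is an expectation over all subsets, and Theorem 1.3 comes from replacing it by a computable one.

**Remark 1.7.** Averaging a concave function along a ray is an idea of Patton [20], who uses $\frac1{e-1}\int_0^1e^t\,t\,g(x/t)\,dt$ for fractional online allocation. His work generalizes the water-level method of Hathcock et al. [17]. What we add is the kernel and change of variables in (1.1), and the convexity that results from them.

For weighted rank functions, a randomized algorithm with the ratio of Theorem 1.5 follows from the correlation gap bound of Chekuri, Song, and Zhang [10]. For general M$^\natural$-concave functions and $\ell\ge2$, we know of no earlier algorithm with this ratio. Our algorithm is a non-oblivious local search. For coverage functions it becomes that of Filmus and Ward [14], and weights of the same kind were used for multi-coverage games by Chandan, Paccagnan, and Marden [9]. The new step is to replace cover multiplicities by convolutions.

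## 2. Preliminaries

For $z\in\mathbb R^N$ and $X\subseteq N$ we write $z(X)=\sum_{j\in X}z(j)$.

### 2.1. *M$^\natural$-concave functions*

A function $h:\mathbb Z^N\to\mathbb R\cup\{-\infty\}$ is *M$^\natural$-concave* [19] if the following holds whenever $h(x)$ and $h(y)$ are finite and $x(i)>y(i)$:

$$h(x)+h(y)\le h(x-\chi_i+u)+h(y+\chi_i-u)$$

for $u=\mathbf 0$ or for some $u=\chi_j$ with $x(j)<y(j)$. Set functions are regarded as functions with effective domain $\{0,1\}^N$. The *concave closure* $\overline h$ is the smallest concave function that majorizes $h$. It is polyhedral if the effective domain of $h$ is bounded.

**Theorem 2.1 ([18]; see also [22, Section 2.4]).** *Let $h$ and $h'$ be M$^\natural$-concave functions with bounded effective domains.*

*(i) $h$ is submodular, and $\overline h=h$ on $\mathbb Z^N$.*

*(ii) For every $p\in\mathbb R^N$, the set of maximizers of $\overline h(z)-p^\top z$ is an integral g-polymatroid. In particular, it is described by integer lower and upper bounds on the sums $z(X)$, $X\subseteq N$.*

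*(iii) The convolution $x\mapsto\max_{y\in\mathbb Z^N}\{h(y)+h'(x-y)\}$ is M$^\natural$-concave.*

### 2.2. *The relaxed problem*

**Theorem 2.2 ([22, Theorems 3.1 and 1.5]).** *The following tasks can be performed deterministically.*

*(i) If $f_k(\{j\})\le1$ for all $j$, compute $\overline f_k(z)$ for given $z\in[0,1]^N$ with additive error $\delta$, in time polynomial in $n$ and $\log(1/\delta)$.*

*(ii) If $\chi_j\in P$ and $h(\chi_j)>0$ for all $j$, compute a $(1-\varepsilon)$-approximate solution of (RGP), in time polynomial in $n$, $m$, $\log h(v)$, $\max\{0,\max_j\log(1/h(\chi_j))\}$, $\log\|v\|_\infty$, and $\log(1/\varepsilon)$.*

Rounding for (GP) reduces to rounding for (P) as follows.

**Proposition 2.3 ([22, Section 5]).** *Let $x\in\overline P$, $b=\lfloor x\rfloor$, and $N'=\{j\mid x(j)\notin\mathbb Z\}$. The functions $f_k(X)=h_k(b+\chi_X)-h_k(b)$ on $2^{N'}$ are nondecreasing and M$^\natural$-concave. The family $\{X\subseteq N'\mid b+\chi_X\in P\}$ defines a matroid whose polytope contains $x-b$, and $\tilde h(x)=h(b)+\tilde f(x-b)$.*

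### 2.3. *Pipage rounding*

Pipage rounding first raises a given point of $\overline P(\mathcal M)$ to a point of the base polytope. In each iteration it then finds a segment of the base polytope that contains the current point and is parallel to some $\chi_i-\chi_j$, and moves to one of its two ends.

**Theorem 2.4 ([7,8]; see also [16]).** *The initial point and the segments can be computed deterministically in polynomial time so that, whichever ends are chosen, the characteristic vector of a base is reached after a number of iterations polynomial in $n$.*

We say that a continuous function $F:[0,1]^N\to\mathbb R$ has *property (D)* if it is continuously differentiable on $(0,1)^N$ and each partial derivative $\partial_iF$ is nondecreasing in $x(i)$ and nonincreasing in $x(j)$ for $j\ne i$.

**Lemma 2.5.** *A function with property (D) is convex on every segment parallel to $\chi_i$ or to $\chi_i-\chi_j$.*

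*Proof.* In the open cube, the derivatives in these directions are $\partial_iF$ and $\partial_iF-\partial_jF$, and each is nondecreasing along its direction. The claim extends to the closed cube by continuity. □

## 3. The Potential Function

### 3.1. *Gradients of the concave closure*

Define

$$g(z)=\tilde f(z\wedge\mathbf 1)\qquad(z\in\mathbb R_+^N).$$

Since each $f_k$ is nondecreasing, so is $\overline f_k$. Hence $g$ is a nondecreasing polyhedral concave function with $g(\mathbf 0)=0$.

Consider the hyperplanes $z(X)=\kappa$, where $\emptyset\ne X\subseteq N$ and $\kappa$ is a *positive* integer. A point of $\mathbb R_+^N$ is *regular* if it lies on none of them. A *chamber* is a maximal set of regular points on which all the integers $\kappa_X=\lfloor z(X)\rfloor$ are constant. Each chamber is convex and has nonempty interior, and its closure is

$$\{z\in\mathbb R_+^N\mid\kappa_X\le z(X)\le\kappa_X+1\ \ (X\subseteq N)\}. \tag{3.1}$$

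**Lemma 3.1.** *The function $g$ is affine on the closure of each chamber.*

*Proof.* Let $C$ be the interior of a chamber. The set $S=\{j\mid z(j)>1\}$ is the same for all $z\in C$. Thus the map $z\mapsto z\wedge\mathbf 1$ is affine on $C$, and

$$(z\wedge\mathbf 1)(X)=|X\cap S|+z(X\setminus S).$$

On $C$, this quantity is either constant or stays strictly between two consecutive integers.

Fix $k$ and $z_0\in C$. Choose $p$ such that $z_0\wedge\mathbf 1$ lies in the set $Q$ of maximizers of $\overline f_k(z)-p^\top z$. By Theorem 2.1 (ii) and the preceding observation, $z\wedge\mathbf 1\in Q$ for all $z\in C$. Since $\overline f_k$ is affine on $Q$, the function $\overline f_k(z\wedge\mathbf 1)$ is affine on $C$. The lemma follows by summing over $k$ and using continuity. □

For a regular point $z$, let $\partial_ig(z)$ be the $i$-th coefficient of the affine function that represents $g$ on the chamber of $z$. The next lemma shows that it depends only on the sums over sets containing $i$, and does so monotonically.

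**Lemma 3.2.** *Let $z$ and $z'$ be regular, and let $i\in N$. If $\lfloor z'(X)\rfloor\le\lfloor z(X)\rfloor$ for all $X$ with $i\in X$, then $\partial_ig(z')\ge\partial_ig(z)$.*

*Proof.* Move $z$ and $z'$ within their chambers so that the segment between them lies in the open orthant and meets no two of the hyperplanes at the same point. Traverse this segment from $z$ to $z'$.

When the segment crosses a hyperplane with normal $\chi_X$, the affine pieces on the two sides agree on a relatively open subset of that hyperplane. Hence the gradient changes by $\gamma\chi_X$ for some real $\gamma$. If $i\notin X$, its $i$-th component is unchanged. If $i\in X$, the hypothesis implies that the sum over $X$ decreases along the segment, so concavity gives $\gamma\ge0$. □

The closure of the chamber of $\mathbf 0$ is the simplex with vertices $\mathbf 0$ and $\chi_j$ $(j\in N)$. Therefore Lemma 3.2 with $z'=\mathbf 0$, together with the monotonicity of $g$, gives

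$$0\le\partial_ig(z)\le f(\{i\})\qquad\text{for all regular }z. \tag{3.2}$$

We also record the behavior of $g$ along a ray.

**Lemma 3.3.** *Let $y\in\mathbb R_+^N$ be nonzero, with smallest positive component $y_{\min}$. There are a finite set $D\subseteq[y_{\min},y(N)]$ and numbers $\beta_d>0$ $(d\in D)$ such that*

$$t\,g(y/t)=\sum_{d\in D}\beta_d\min\{t,d\}\qquad(t>0).$$

*Proof.* Since $g$ is a minimum of finitely many affine functions, the left-hand side is concave and piecewise linear in $t$. For $t\le y_{\min}$ it is proportional to $t$. For $t\ge y(N)$ it is constant, because $g$ is linear on the simplex above. Take $D$ to be the set of breakpoints and $\beta_d$ the drop of the slope at $d$. □

### 3.2. *Proof of Theorem 1.1*

Continuity of $\Phi$ follows by dominated convergence, and monotonicity is clear. Statement (i) holds since $\mathbf 1\wedge(\lambda_x/t)=\chi_X$ for $x=\chi_X$, and $\int_0^\infty te^{-t}dt=1$.

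Define

$$G(\lambda)=\int_0^\infty te^{-t}g(\lambda/t)\,dt\qquad(\lambda\in\mathbb R_+^N).$$

This function is concave and nondecreasing with $G(\mathbf 0)=0$, and $\Phi(x)=G(\lambda_x)$ on $[0,1)^N$. By (3.2),

$$G(\lambda+\eta\chi_i)-G(\lambda)\le\eta f(\{i\})\qquad(\eta\ge0). \tag{3.3}$$

Statement (ii) follows from Lemma 2.5 and the next lemma.

**Lemma 3.4.** *The function $\Phi$ has property (D), and $0\le\partial_i\Phi\le f(\{i\})$.*

*Proof.* Let $x\in(0,1)^N$ and $\lambda=\lambda_x$. The point $\lambda/t$ is regular for all but countably many $t$, and $\partial_ig$ is bounded and locally constant at regular points. By dominated convergence, $G$ is continuously differentiable on the open orthant, with

$$\partial_iG(\lambda)=\int_0^\infty e^{-t}\,\partial_ig(\lambda/t)\,dt.$$

The integrand vanishes for $t<\lambda(i)$, because $g(z)$ does not depend on $z(i)$ when $z(i)>1$. We have $d\lambda(i)/dx(i)=e^{\lambda(i)}$, so the substitution $t=\lambda(i)+s$ yields

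$$\partial_i\Phi(x)=\int_0^\infty e^{-s}\,\partial_ig\Big(\frac{\lambda}{\lambda(i)+s}\Big)\,ds. \tag{3.4}$$

The bounds on $\partial_i\Phi$ now follow from (3.2).

Fix $s>0$ and put $z=\lambda/(\lambda(i)+s)$. For a set $X$ containing $i$,

$$z(X)=1+\frac{\lambda(X\setminus\{i\})-s}{\lambda(i)+s}.$$

This is nondecreasing in $\lambda(j)$ for $j\ne i$. If $\lambda(X\setminus\{i\})\ge s$, it is nonincreasing in $\lambda(i)$. Otherwise $\lfloor z(X)\rfloor=0$ for every value of $\lambda(i)$. In both cases $\lfloor z(X)\rfloor$ is nonincreasing in $\lambda(i)$.

Now compare two points $x$ that differ in one coordinate. For almost all $s$, both corresponding points $z$ are regular. By Lemma 3.2, the integrand in (3.4) does not decrease when $x(i)$ is raised, and does not increase when $x(j)$ is raised for $j\neq i$. □

We turn to (iii). Applying convexity in one coordinate at a time, and then (i), gives $\Phi\le\Psi$.

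For $c,t>0$ we have $t\,g(cz/t)\ge\min\{c,t\}\,g(z)$. This follows from monotonicity if $c\ge t$, and from concavity and $g(\mathbf 0)=0$ otherwise. Integration against $e^{-t}$ gives

$$G(cz)\ge(1-e^{-c})\,g(z). \tag{3.5}$$

Since $\lambda_x\ge x$, we obtain $\Phi(x)\ge G(x)\ge(1-1/e)\tilde f(x)$.

For (iv), we may assume $\max_jf(\{j\})=1$ and $\delta<1$. The function $\varphi(t)=\tilde f(\mathbf 1\wedge\lambda_x/t)$ is nonincreasing with values in $[0,n]$, and the probability density $te^{-t}$ is at most 1. Divide the half-line into intervals of length $\delta/(3n)$, and replace $\varphi$ on each interval by its value at the right end. This changes (1.1) by at most $\delta/3$. Discarding the intervals beyond a suitable $T=\mathrm O(1+\log(n/\delta))$ costs at most another $\delta/3$.

What remains is a weighted sum of polynomially many values of $\tilde f$, with total weight at most 1. By (3.2), the function $\tilde f$ is 1-Lipschitz in the $\ell_1$-norm, so inverse polynomial accuracy in the arguments and weights suffices. Theorem 2.2 (i) then evaluates the sum within $\delta/3$. This completes the proof of Theorem 1.1. □

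### 3.3. *Examples*

**Example 3.5 (rank functions).** For the single summand $f(X)=\min\{1,|X\cap A|\}$ we have $g(z)=\min\{1,z(A)\}$, and hence $\Phi(x)=1-\prod_{j\in A}(1-x(j))$. Thus, for a coverage function written as a sum of such terms, $\Phi$ is the potential of Ageev and Sviridenko [1].

More generally, let $f$ be the rank function of a loopless matroid, and let $x\in(0,1)^N$. Let $E_1,\dots,E_s$ be the blocks of the principal partition with respect to $\lambda_x$ (see [15]), and let $\rho_1,\dots,\rho_s$ be the ranks of the corresponding minors. Then $t\,g(\lambda_x/t)=\sum_b\min\{t\rho_b,\lambda_x(E_b)\}$, so that

$$\Phi(x)=\sum_{b=1}^s\rho_b\Big(1-\prod_{j\in E_b}(1-x(j))^{1/\rho_b}\Big).$$

**Remark 3.6.** The inequality $\Psi\ge\Phi$ is the best lower bound on $\Psi(x)$ that depends only on the univariate function $t\mapsto g(\lambda_x/t)$. Indeed, for $x\in(0,1)^N$, Lemma 3.3 with $y=\lambda_x$ gives $\Phi(x)=\sum_d\beta_d(1-e^{-d})$. The linear function on the ground set $D$ with coefficients $\beta_d$, at the point $(1-e^{-d})_{d\in D}$, has the same univariate function, and its multilinear extension equals this sum.

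**Example 3.7.** Let $f(X)$ count the edges covered by $X\subseteq\{1,2,3,4\}$ in the graph with edges $12,13,23,14,24$. Suppose that (1.1) is applied to the concave closure $\overline f$ of this submodular function, in place of $\tilde f$. The two triangles give

$$\overline f(z)\le 3z(1)+3z(2)+2z(3)+2z(4)-\big(z(1)+z(2)+\max\{z(3),z(4)\}-1\big).$$

Equality holds at $z=a\mathbf 1$ for $a\in[1/3,1/2]$: give the sets $\{3,4\}$, $\{1,2\}$, $\{1\}$, $\{2\}$ the weights $a$, $3a-1$, $1-2a$, $1-2a$.

Hence a small move from $a\mathbf 1$ by $\eta(\chi_3-\chi_4)$ lowers $\overline f(z\wedge\mathbf 1)$ by at least $|\eta|$ for these $a$. By symmetry and concavity, it raises the value for no $a>0$. After integration, the resulting potential has a strict local maximum at $\frac12\mathbf 1$ in the direction $\chi_3-\chi_4$, so it violates Theorem 1.1 (ii).

## 4. Deterministic Rounding

### 4.1. *Algorithm for a single objective*

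We can evaluate $\Phi$ only approximately. To obtain the ratio $1-1/e$ exactly, we use the gap between $\lambda_x$ and $x$.

**Lemma 4.1.** *Suppose that the ground set has at most $n$ elements and that $f(\{j\})\le1$ for all $j$. Then*

$$\Phi(x)\ge\Big(1-\frac1e+\frac1{10n}\Big)\tilde f(x)-\frac1{18n}.$$

*Proof.* Put $\eta=1/(3n)$. For every $j$,

$$\lambda_x(j)\ge x(j)+\tfrac12x(j)^2\ge(1+\eta)x(j)-\tfrac12\eta^2.$$

By (3.3), (3.5), and continuity, $\Phi(x)\ge(1-e^{-1-\eta})\tilde f(x)-n\eta^2/2$. Finally, $n\eta^2/2=1/(18n)$, and $e^{-1}(1-e^{-\eta})\ge 5\eta/(6e)\ge1/(10n)$. □

*Proof of Theorems 1.2 and 1.4.* Theorem 1.2 is the case $v=\mathbf 1$ of Theorem 1.4, so we prove the latter.

Delete all $j$ with $\chi_j\notin P$. The exchange axiom applied to $y+\chi_j$ and $\mathbf 0$ gives

$$h_k(y+\chi_j)-h_k(y)\le h_k(\chi_j). \tag{4.1}$$

Unless $h$ is identically zero, we can therefore scale it so that $\max_jh(\chi_j)=1$. The optimal value $L$ of (RGP) is then at least 1. Put $\varepsilon=1/(100n)$.

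Fix to zero all coordinates with $h(\chi_j)<\varepsilon/(n\|v\|_\infty)$. By (4.1), applied to each point of the convex combinations that attain the values $\overline h_k$, this lowers the optimal value of (RGP) by at most $\varepsilon$. Also $h(v)\le n\|v\|_\infty$. Hence Theorem 2.2 (ii) finds, in time polynomial in $n$, $m$, and $\log\|v\|_\infty$, a point $x^*\in\overline P$ with

$$\tilde h(x^*)\ge(1-\varepsilon)(L-\varepsilon)\ge(1-2\varepsilon)L.$$

Apply Proposition 2.3 to $x^*$, obtaining $b$, a function $f$, and a matroid. By (4.1), $f(\{j\})\le1$ for all $j$. Run pipage rounding from $x^*-b$. In each iteration, evaluate $\Phi$ within $\delta$ at both ends of the segment and move to the end with the larger estimate.

The initial raising does not decrease $\Phi$, and by Theorem 1.1 (ii) each iteration decreases it by at most $2\delta$. With an inverse polynomial $\delta$, we obtain in polynomial time a set $X$ with $b+\chi_X\in P$ and $f(X)\ge\Phi(x^*-b)-\varepsilon$.

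Put $\gamma=1-1/e+1/(10n)$, which is less than 1. Lemma 4.1 and $L\ge1$ give

$$\begin{aligned}
h(b+\chi_X)&\ge h(b)+\gamma\tilde f(x^*-b)-\frac1{18n}-\varepsilon\\
&\ge\gamma\tilde h(x^*)-\frac1{18n}-\varepsilon
\ \ge\ \Big(\gamma-3\varepsilon-\frac1{18n}\Big)L.
\end{aligned}$$

Since $\frac1{10}>\frac3{100}+\frac1{18}$, the last expression is at least $(1-1/e)L$. □

### 4.2. *Algorithm for many objectives*

For $\theta>0$ put $c_\theta=(1-e^{-\theta})/\theta$, and note that $1-\theta/2\le c_\theta\le1$. Define $y_\theta:[0,1]^N\to[0,1]^N$ by

$$y_\theta(x)(j)=-\frac1\theta\ln\big(1-(1-e^{-\theta})x(j)\big).$$

This map is increasing in each coordinate and fixes every $\{0,1\}$-vector.

**Lemma 4.2.** *Suppose that $f(\{j\})\le1$ for all $j$.*

*(i) The function $F(x)=-\exp(-\theta\,\Phi(y_\theta(x)))$ has property (D).*

*(ii) $\Phi(y_\theta(x))\ge c_\theta\Phi(x)$ for all $x\in[0,1]^N$.*

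*Proof.* Write $y=y_\theta(x)$. Since $dy(i)/dx(i)=c_\theta e^{\theta y(i)}$,

$$\partial_iF(x)=\theta c_\theta\cdot e^{\theta(y(i)-\Phi(y))}\cdot\partial_i\Phi(y).$$

By Lemma 3.4, the last two factors are nonnegative, nondecreasing in $y(i)$, and nonincreasing in $y(j)$ for $j\ne i$. For the exponential factor we use $\partial_i\Phi\le1$ and $\partial_j\Phi\ge0$. This proves (i).

For (ii), we may assume $x\in[0,1)^N$ by continuity. With $w=(e^\theta-1)e^{-\lambda_x(j)}$ we have $1-y(j)=\theta^{-1}\ln(1+w)$, and hence

$$\frac{d\lambda_y(j)}{d\lambda_x(j)}=\frac{w}{(1+w)\ln(1+w)}.$$

The denominator is convex in $w$ and vanishes at $0$, so the ratio is nonincreasing in $w$. As $w\le e^\theta-1$, the ratio is at least $c_\theta$. Thus $\lambda_y\ge c_\theta\lambda_x$, and monotonicity and concavity of $G$ give $G(\lambda_y)\ge c_\theta G(\lambda_x)$. □

*Proof of Theorem 1.3.* Put $K=\ln(2q)$. Objectives with $\mu_a\le2K$ can be discarded, since the claimed bound for them is nonpositive. For the others let $\theta_a=\sqrt{2K/\mu_a}<1$, and define

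$$U(z)=\sum_a\exp\Big(\theta_a\big[c_{\theta_a}\mu_a-\Phi^a(y_{\theta_a}(z))\big]\Big).$$

The function $U$ is nonincreasing. By Lemmas 4.2 and 2.5, it is concave in the directions $\chi_i-\chi_j$ and satisfies $U(x)\le q$.

By Theorem 1.1 (iv), we can evaluate $U$ within a factor $e^{\delta}$ in time polynomial in $1/\delta$. Run pipage rounding from $x$, always choosing the end with the smaller estimate. Each iteration increases $U$ by a factor of at most $e^{2\delta}$. For an inverse polynomial $\delta$, the final set $X$ therefore satisfies $U(\chi_X)\le2q$. Each term of $U(\chi_X)$ is then at most $2q$, so

$$f^a(X)\ge c_{\theta_a}\mu_a-\frac K{\theta_a}\ge\mu_a-\frac{\theta_a\mu_a}2-\frac K{\theta_a}=\mu_a-\sqrt{2\mu_aK}.\qquad\square$$

## 5. Extension to Convolutions

We prove Theorem 1.5. The function $G$ is an average of $t\,g(y/t)$ over real $t$. For integer $t$ and $y=\chi_X$, these values are convolutions.

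**Lemma 5.1.** *For every positive integer $r$, the function $f^{[r]}$ is submodular, and $f^{[r]}(X)=r\,g(\chi_X/r)$.*

*Proof.* Let $h$ be the convolution on $\mathbb Z^N$ of $r$ copies of $f_k$, so that $h(\chi_X)=f_k^{[r]}(X)$. Convex hulls commute with Minkowski sums. Applied to hypographs, this gives $\overline h(z)=r\overline f_k(z/r)$. Now use Theorem 2.1 (iii) and (i), and sum over $k$. □

### 5.1. *The local search*

Write $\alpha=\alpha_\ell$. For $s\in\mathbb Z_+$ and $\tau\in[0,1]$, let $Z_{s,\tau}$ be the sum of a binomial variable with parameters $(s,\tau)$ and an independent Poisson variable with mean $\ell(1-\tau)$. Define

$$A_{s+1}=\int_0^1\Pr[Z_{s,\tau}<\ell]\,d\tau .$$

This is the standard solution of a Stein equation for the Poisson distribution (cf. [2]). We verify the properties that we need.

**Lemma 5.2.** *We have $\alpha=A_1\ge A_2\ge\dots\ge0$, and*

$$\ell(\alpha-A_{s+1})+sA_s=\min\{\ell,s\}\qquad(s=1,2,\dots). \tag{5.1}$$

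*Proof.* Monotonicity holds because $Z_{s,\tau}$ is stochastically nondecreasing in $s$. The function $\tau\mapsto\mathrm E\min\{\ell,Z_{s,\tau}\}$ has derivative

$$s\Pr[Z_{s-1,\tau}<\ell]-\ell\Pr[Z_{s,\tau}<\ell],$$

where the first term is absent for $s=0$. Its value at $\tau=1$ is $\min\{\ell,s\}$. Its value at $\tau=0$ is

$$\ell-\sum_{i=0}^{\ell-1}(\ell-i)\frac{\ell^ie^{-\ell}}{i!}=\ell\alpha,$$

since the sum telescopes. Integration over $[0,1]$ gives $A_1=\alpha$ for $s=0$, and (5.1) for $s\ge1$. □

Put $w_r=A_r-A_{r+1}$ for $1\le r\le n$, and $w_{n+1}=A_{n+1}$. These weights are nonnegative and sum to $\alpha$. Our potential is the submodular function

$$\Pi(X)=\sum_{r=1}^{n+1}w_rf^{[r]}(X).$$

Delete the loops of $\mathcal M$ and, excluding the trivial case $f=0$, scale so that $\max_jf(\{j\})=1$. Then $0\le\Pi\le n$, and the optimal value $\mathrm{OPT}$ of $f^{[\ell]}$ is at least 1.

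Put $\delta=\varepsilon/n$. The integrands defining $A_1,\dots,A_{n+1}$ are $(n+\ell)$-Lipschitz, so the weights can be approximated by quadrature. By Lemma 5.1 and Theorem 2.2 (i), we can evaluate $\Pi$ within $\delta/4$ in polynomial time.

The algorithm starts from any base. It exchanges one element, keeping a base, as long as this raises the estimate of $\Pi$ by more than $\delta/2$. After $\mathrm O(n/\delta)$ exchanges it stops at a base $S$ such that

$$\Pi((S\setminus\{j\})\cup\{i\})\le\Pi(S)+\delta \tag{5.2}$$

whenever $j\in S$, $i\notin S$, and $(S\setminus\{j\})\cup\{i\}$ is a base.

### 5.2. *Proof of Theorem 1.5*

We first express the marginal values at $S$ by gradients of $g$. Fix $r\in\{1,\dots,n+1\}$.

For $t$ slightly smaller than $r$, the points $\chi_S/t$ lie in one chamber, with $\kappa_X=\lfloor|S\cap X|/r\rfloor$. Write $g(z)=u_r+(p_r^-)^\top z$ on this chamber. By (3.1), its closure contains $\chi_S/r$ and all the points $(\chi_S+\chi_i)/r$.

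For $t$ slightly larger than $r$, the points $\chi_S/t$ lie in a chamber with $\kappa_X=\max\{0,\lceil|S\cap X|/r\rceil-1\}$. Let $p_r^+$ be the gradient of $g$ there. The closure of this chamber contains $\chi_S/r$ and the points $(\chi_S-\chi_i)/r$ for $i\in S$.

By Lemmas 3.1 and 5.1,

$$\begin{aligned}
f^{[r]}(S\cup\{i\})-f^{[r]}(S)&=p_r^-(i)&&(i\notin S),\\
f^{[r]}(S)-f^{[r]}(S\setminus\{i\})&=p_r^+(i)&&(i\in S).
\end{aligned}\tag{5.3}$$

Moreover, $p_r^-\le p_r^+$ by Lemma 3.2.

Let $O$ be an optimal base. By Brualdi's exchange theorem [21, Corollary 39.12a], there is a bijection $\pi:O\setminus S\to S\setminus O$ such that each $(S\setminus\{\pi(i)\})\cup\{i\}$ is a base. Submodularity of $\Pi$ and (5.2) give

$$\Pi(S\cup\{i\})-\Pi(S)\le\Pi(S)-\Pi(S\setminus\{\pi(i)\})+\delta\qquad(i\in O\setminus S).$$

Sum these inequalities, substitute (5.3), and use $p_r^-\le p_r^+$ on $O\cap S$. We get

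$$\sum_rw_r\,p_r^-(O)\le\sum_rw_r\,p_r^+(S)+\varepsilon.$$

By concavity, each affine piece of $g$ majorizes $g$. Hence $\mathrm{OPT}=\ell g(\chi_O/\ell)\le\ell u_r+p_r^-(O)$ for every $r$, and therefore

$$\alpha\,\mathrm{OPT}\le\sum_rw_r\big(\ell u_r+p_r^+(S)\big)+\varepsilon. \tag{5.4}$$

The right-hand side depends only on the values of $g$ along the ray through $\chi_S$. By Lemma 3.3,

$$t\,g(\chi_S/t)=\sum_{d\in D}\beta_d\min\{t,d\},\qquad D\subseteq[1,n].$$

The number $u_r$ is the slope of this function just to the left of $r$, and $p_r^+(S)$ is the constant term of its linear piece just to the right of $r$. Thus

$$u_r=\sum_{d\ge r}\beta_d,\qquad p_r^+(S)=\sum_{d\le r}d\,\beta_d.$$

The sum in (5.4) consequently equals $\sum_d\beta_d\,c(d)$, where

$$c(d)=\ell\sum_{r\le d}w_r+d\sum_{r\ge d}w_r=\ell(\alpha-A_{\lfloor d\rfloor+1})+d\,A_{\lceil d\rceil}.$$

We claim that $c(d)\le\min\{\ell,d\}$ for all $d\in[1,n]$. For integer $d$, equality holds by (5.1). On an interval $(s,s+1)$ between consecutive integers, $c$ is the affine function $\ell(\alpha-A_{s+1})+dA_{s+1}$. Since $A_s\ge A_{s+1}\ge A_{s+2}$, its limits at the two ends are at most $c(s)$ and $c(s+1)$, respectively. As $\min\{\ell,d\}$ is affine on $[s,s+1]$, the claim follows.

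Inserting the claim into (5.4), we obtain

$$\alpha\,\mathrm{OPT}\le\sum_{d\in D}\beta_d\min\{\ell,d\}+\varepsilon=\ell\,g(\chi_S/\ell)+\varepsilon=f^{[\ell]}(S)+\varepsilon.$$

Since $\mathrm{OPT}\ge1$, the base $S$ is an $(\alpha_\ell-\varepsilon)$-approximate solution. □
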